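# A Lower Bound for Recurrence Relations Among Bernoulli Break-Even Values

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Bellman (1956) studied the repeated choice, with discount factor $a$, between two Bernoulli machines, one of which has an unknown probability of success. He showed that the choice after $m$ successes and $n$ failures is governed by a break-even value $s(m,n)$, and that $s(m+1,n)>s(m,n)>s(m,n+1)$. He left open the analytic form of $s(m,n)$. The finite-horizon problem was treated by Bradt, Johnson and Karlin (1956).

After the work of Gittins and Jones (1974) these numbers became known as Gittins indices. Further monotonicity properties were found by Kelly (1981), Gittins and Wang (1992) and Yu (2011), and a closed-form approximation was proposed by Brezzi and Lai (2002). Accurate tables are still computed indirectly, from Bellman's equation for the expected return (Edwards, 2019).

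The closest negative result known to us is that of Christensen and Fischer (2019). They show that the value functions of certain discrete-time stopping problems fail to be differentiable on a dense set, and take this as evidence against closed forms. Their theorem concerns a continuous state variable, and excludes no formula or recurrence for an array indexed by integers.

In this paper we ask whether Bellman's inequalities between neighbouring values can be improved to an equation. We fix $a\in(0,1)$ and take a beta prior, possibly multiplied by a positive analytic function. We exhibit a quartic equation among six neighbouring values which holds throughout the table with error $O(a^{\sqrt{m+n}})$. Our main result is that the square root cannot be improved: every nontrivial polynomial equation in $m$, $n$ and finitely many neighbouring values has error at least $a^{C\sqrt{m+n}}$ on a positive proportion of the table, where $C$ depends on the equation. In particular, the table satisfies no algebraic recurrence. We also show that no elementary formula has error $o(1/(m+n))$.

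We fix the notation in § 2 and derive the basic identity in § 3. In § 4 we locate the optimal stopping boundary. The results are stated in § 5, proved in §§ 6–8, and discussed in § 9.

## 2. Formulation of the problem

Machine I pays one unit with probability $r$, where $r$ has prior distribution $F$. Machine II pays one unit with known probability $\lambda$. In the state $z=(m,n)$ the posterior distribution $dF_z$ is proportional to $r^m(1-r)^n\,dF$. Machine I is optimal if $\lambda\le s(z)$, and machine II if $\lambda\ge s(z)$. With $e_1=(1,0)$ and $e_2=(0,1)$, we have

$$s(z+e_2)\le s(z)\le s(z+e_1).\tag{2.1}$$

In § 3 the prior need only have positive mass in $(0,1)$. In §§ 4–8 we assume that

$$dF(r)=r^{\alpha-1}(1-r)^{\beta-1}\psi(r)\,dr,\tag{2.2}$$

where $\alpha,\beta>0$ and $\psi$ is positive and real analytic on the closed interval $[0,1]$. We put

$$N=\alpha+\beta+m+n,\qquad \mu=(\alpha+m)/N,\qquad h=1/N.$$

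A *diagonal* is the set of states with a given $N$. A *fraction* is a number $j/k$ with integers $0\le j\le k$, $k\ge1$. The letters $c,C$ denote positive constants which may change from line to line. Constants may depend on $a$ and $F$, but never on the state or the stopping rule.

## 3. The basic identity

Let $S_t$ be the number of successes in $t$ further trials of machine I. A *rule* is a stopping time $\tau\ge1$, possibly infinite, for these trials. The same rule may be used from any state. Define

$$G_\tau(r)=\sum_{t\ge0}a^t\,\mathrm{Pr}_r(\tau>t),\qquad R_\tau(z)=\frac{\int rG_\tau\,dF_z}{\int G_\tau\,dF_z}.\tag{3.1}$$

Thus $1\le G_\tau\le1/(1-a)$, and $R_\tau$ is the expected discounted number of successes divided by the expected discounted number of trials.

We use the classical ratio formula (Gittins, 1979; its finite-horizon form is in Bradt, Johnson and Karlin, 1956). It states that $s(z)=\max_\tau R_\tau(z)$, and that the maximum is attained by

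$$\tau(z)=\min\{t\ge1:\ s(z+(S_t,t-S_t))<s(z)\}.\tag{3.2}$$

For fixed $\tau$, the array $R_\tau$ is the posterior mean of $r$ under a prior proportional to $G_\tau\,dF$. It therefore satisfies the martingale identity

$$R_\tau(z)=R_\tau(z)R_\tau(z+e_1)+(1-R_\tau(z))R_\tau(z+e_2).\tag{3.3}$$

This suggests that we study the *defect*

$$D(z)=s(z)s(z+e_1)+(1-s(z))s(z+e_2)-s(z).\tag{3.4}$$

Taking $\tau=\tau(z)$ in (3.3), we obtain

$$D(z)=s(z)\,[s(z+e_1)-R_\tau(z+e_1)]+(1-s(z))\,[s(z+e_2)-R_\tau(z+e_2)].\tag{3.5}$$

Both brackets are nonnegative, so $D\ge0$.

Two rules *agree before time* $k$ if $\{\tau>t\}=\{\tau'>t\}$ for all $t<k$. In that case

$$|R_\tau(z)-R_{\tau'}(z)|=\frac{\left|\int(r-R_{\tau'}(z))(G_\tau-G_{\tau'})\,dF_z\right|}{\int G_\tau\,dF_z}\le\frac{a^k}{1-a}.\tag{3.6}$$

## 4. The form of the optimal rule

Put $H_\tau=\psi G_\tau$. Choose a connected complex neighbourhood $\Omega$ of $[0,1]$ on which $\psi$ is bounded and analytic and $|r|+|1-r|\le a^{-1/2}$. The polynomial $\mathrm{Pr}_r(\tau>t)$ has modulus at most $(|r|+|1-r|)^t$. Hence the functions $H_\tau$ are analytic and uniformly bounded on $\Omega$, and

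$$H_\tau-H_{\tau'}=O(a^{k/2})\ \text{ on }\Omega\quad\text{if }\tau,\tau'\text{ agree before time }k.\tag{4.1}$$

By Cauchy's estimates, the same bounds hold on $[0,1]$ for derivatives of any fixed order. Also $H_\tau\ge c$ on $[0,1]$.

Let $\langle g\rangle$ denote the mean of $g(r)$ under the beta distribution with parameters $\mu/h$ and $(1-\mu)/h$. Integration by parts gives

$$\langle(r-\mu)g\rangle=h\,\langle r(1-r)g'\rangle.\tag{4.2}$$

**Theorem 1:** *Write $s(z)=\mu+U(z)/N$. Then $U$ is bounded. For every state $z$ and every $w=(j,k-j)$ with $0\le j\le k$, $k\ge1$,*

$$\left|\frac{N+k}{k}\,[s(z+w)-s(z)]-\Big(\frac jk-s(z)\Big)\right|\le\frac CN\left|\frac jk-s(z)\right|+\frac C{N^2}.\tag{4.3}$$

*Proof:* We first show that, for real $g$ and with supremum norms on $[0,1]$,

$$|\langle g\rangle_{\mu,h}-\langle g\rangle_{\mu',h'}|\le\|g'\|\,|\mu-\mu'|+\|g''\|\,|h-h'|.\tag{4.4}$$

For fixed $h$ the beta distributions increase stochastically with $\mu$. Applying this to the nondecreasing functions $\|g'\|r\pm g$ gives the first term.

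For fixed $\mu$, the ratio of two of the densities is a constant times a power of $r^\mu(1-r)^{1-\mu}$, so the densities cross at most twice. Since the means are equal, the distributions are comparable in the convex order (Karlin and Novikoff, 1963). The functions $\frac12\|g''\|r^2\pm g$ are convex, and the variance is $\mu(1-\mu)h/(1+h)$. This gives the second term.

By (4.2),

$$N(R_\tau(z)-\mu)=\frac{\langle r(1-r)H_\tau'\rangle}{\langle H_\tau\rangle}.\tag{4.5}$$

The right side is bounded and, by (4.4), Lipschitz in $(\mu,h)$, uniformly in $\tau$. Its supremum $U$ has the same properties. On passing from $z$ to $z+w$, the quantity $\mu$ changes by $(j-k\mu)/(N+k)$, and $h$ changes by at most $k/N^2$. Hence

$$|U(z+w)-U(z)|\le C|j-ks(z)|/N+Ck/N^2.$$

The theorem now follows from the identity

$$(N+k)[s(z+w)-s(z)]=j-ks(z)+U(z+w)-U(z).\qquad\blacksquare$$

We record three consequences, valid for all large $N$.

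**(A)** For bounded $w$,

$$s(z+w)-s(z)=(j-k\mu)/N+O(N^{-2}).\tag{4.6}$$

In particular, consecutive values of $s$ on a diagonal differ by $1/N+O(N^{-2})$.

**(B)** There is a constant $B$ such that, whenever $|j/k-s(z)|\ge B/N^2$, the difference $s(z+w)-s(z)$ has the sign of $j/k-s(z)$ and has modulus at least $N^{-3}$.

For the third, introduce the straight-line rules

$$\sigma_p=\min\{t\ge1:\ S_t<pt\},\qquad 0<p<1.$$

Say that an interval *covers* $z$ if it contains $[s(z)-B/N^2,\ s(z)+B/N^2]$.

**(C)** Suppose that an interval $I$ contains no fraction with denominator less than $k$. Then the rules $\sigma_p$ with $p\in I$, and the rules $\tau(z)$ with $z$ covered by $I$, all agree before time $k$.

Indeed, at a time $t<k$ the fraction $S_t/t$ lies to the left or to the right of $I$. By (B), all these rules stop in the first case and continue in the second.

## 5. Statement of results

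Throughout, $a\in(0,1)$ is fixed and $F$ has the form (2.2).

**Theorem 2:** *For all $m,n\ge0$,*

$$0\le D(m+2,n)\,D(m,n+2)\le C\,a^{\sqrt{m+n}}.\tag{5.1}$$

*Moreover, on every sufficiently long diagonal and for every integer $K\ge1$, we have $D(z)\le a^K/(1-a)$ at all but at most $2K^2$ states.*

The product in (5.1) is a quartic polynomial in six entries of the table. Its coefficients involve neither $a$ nor $F$. Our main theorem is the matching lower bound.

**Theorem 3:** *Let $T$ be a finite set of pairs of nonnegative integers, $P$ a nonzero complex polynomial in $2+|T|$ variables, and $J\subset(0,1)$ a nonempty open interval. There are $c,C>0$, depending on $a,F,T,P,J$, such that every sufficiently long diagonal contains at least $cN$ states $z=(m,n)$ with $\mu\in J$ and*

$$\big|P\big(m,n,(s(z+e))_{e\in T}\big)\big|\ge a^{C\sqrt N}.\tag{5.2}$$

**Corollary:** *The shifts of the array $s(m,n)$ satisfy no nontrivial polynomial equation with coefficients in $\mathbb C[m,n]$. Nor can we write $s=A/A'$, where $A'$ never vanishes and each of the arrays $A,A'$ satisfies a nontrivial homogeneous linear recurrence in $m$ with coefficients in $\mathbb C[m,n]$.*

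Formulas containing logarithms need not satisfy algebraic recurrences, so we treat them separately. Call a function *tame* if it is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes every finite real expression built from constants, arithmetic operations, roots, $\exp$, $\log$, and case distinctions by inequalities.

**Theorem 4:** *If $\Psi$ is tame and $J\subset(0,1)$ is a nonempty open interval, then*

$$\limsup_{N\to\infty,\ \mu\in J}N\,|s(m,n)-\Psi(m,n)|>0.$$

Thus no tame formula has a better order of error than $\mu$ itself.

## 6. Proof of Theorem 2

Define the *window*

$$I(z)=[s(z+e_2)-B/N^2,\ s(z+e_1)+B/N^2],$$

and let $k(z)$ be the least denominator of a fraction in it. By (2.1), the window covers $z$, $z+e_1$ and $z+e_2$. From (C), (3.5) and (3.6) we obtain, for large $N$,

$$D(z)\le a^{k(z)}/(1-a).\tag{6.1}$$

By (A), the windows of two states on a long diagonal are disjoint unless the states are adjacent. A fraction therefore lies in at most two of them. At most $K^2$ fractions have denominator less than $K$, which proves the second assertion.

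For large $m+n$, the windows of $(m+2,n)$ and $(m,n+2)$ are disjoint and lie in a common interval of length $3/N+O(N^{-2})\le4/(m+n)$. Let $k,k'$ be their least denominators. Distinct fractions with these denominators differ by at least $1/(kk')$. Hence

$$k+k'\ge2\sqrt{kk'}\ge\sqrt{m+n},$$

and (6.1) gives (5.1). The finitely many remaining states are absorbed in $C$. $\blacksquare$

## 7. Proof of Theorem 3

We shall rewrite $P$ as a polynomial in the defects, with coefficients involving a single row of the table. Lemma 1 will provide states at which different monomials in the defects have very different sizes. Lemma 2 will show that the coefficients cannot compensate for this.

We may assume that the closure of $J$ lies in $(0,1)$. Constants may now depend on $T$, $P$ and $J$.

### The defect near a fraction

**Lemma 1:** *Given $y_1\ge2$, there is an $\varepsilon_0>0$ with the following property. Let $N$ be large, let $\mu\in J$, and let $j_0/k_0$ be a reduced fraction with $k_0\le\varepsilon_0\sqrt N$. If $y=N(s(z+e_1)-j_0/k_0)$ lies in $[2,y_1]$, then*

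$$\log_aD(z)=\frac N{k_0y}+O(k_0+\log N).\tag{7.1}$$

*Proof:* By (A), the window $I(z)$ lies strictly to the right of $j_0/k_0$. Any fraction $j/k$ in it therefore satisfies $1/(kk_0)\le y/N+B/N^2$. Thus $k(z)\ge N/(k_0y)-B$, and (6.1) gives the required upper bound for $D(z)$.

For the lower bound, put $\kappa=N/(k_0(y-B/N))$. Choose integers $j,k$ with

$$jk_0-j_0k=1,\qquad\kappa\le k<\kappa+k_0.$$

Then $k=N/(k_0y)+O(k_0)$, $k\le N$, and

$$0\le\frac1{\kappa k_0}-\frac1{kk_0}\le\frac1{\kappa^2}\le\frac{\varepsilon_0^2y_1^2}N.$$

Put $z'=z+e_1$. Since $s(z')-s(z)=(1-\mu)/N+O(N^{-2})$, a small $\varepsilon_0$ ensures that

$$s(z)+B/N^2\le j/k\le s(z')-B/N^2.\tag{7.2}$$

Let $\mathcal E$ be the event that $S_k=j$ and $S_t\ge jt/k$ for all $t\le k$. Put $\tau=\tau(z)$ and $w=(j,k-j)$. By (B) and (7.2), we have $\tau>k$ on $\mathcal E$, and

$$s(z'+w)\le s(z')-(N+1)^{-3}.$$

So $\tau$, when used from $z'$, continues at a state where it should stop. To measure the loss, let $\tau'$ equal $k$ on $\mathcal E$ and $\tau$ elsewhere, and write

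$$V(\tau)=\int(r-s(z'))\,G_\tau\,dF_{z'}.$$

This is the expected discounted gain from $z'$ when each trial costs $s(z')$. The ratio formula gives $V(\tau')\le0$. It also shows that any rule started at $z'+w$ gains at most $s(z'+w)-s(z')$, since this number is negative and $G\ge1$. Therefore

$$V(\tau)\le V(\tau)-V(\tau')\le-a^k\,\mathrm{Pr}_{z'}(\mathcal E)\,(N+1)^{-3}.$$

Dividing by $\int G_\tau\,dF_{z'}\le1/(1-a)$ and using (3.5), we find

$$D(z)\ge c\,a^kN^{-3}\,\mathrm{Pr}_{z'}(\mathcal E).\tag{7.3}$$

Every sequence of $k$ outcomes with $j$ successes has a cyclic shift in $\mathcal E$: start just after a minimum of $S_t-jt/k$. Consequently

$$\mathrm{Pr}_r(\mathcal E)\ge\frac1k\binom kjr^j(1-r)^{k-j}\ge\frac1{k(k+1)}\exp\Big(-\frac{k(r-j/k)^2}{r(1-r)}\Big).$$

Here we used that the binomial probability is at least $1/(k+1)$ at $r=j/k$, and that relative entropy is at most the chi-square divergence.

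By Chebyshev's inequality and the bounds on $\psi$, the distribution $F_{z'}$ gives mass at least $c$ to the set $|r-j/k|\le2/\sqrt N$. As $k\le N$, it follows that $\mathrm{Pr}_{z'}(\mathcal E)\ge cN^{-2}$. Thus $D(z)\ge c\,a^kN^{-5}$, which proves (7.1). $\blacksquare$

### Relations within one row

Write $H_p$ for $H_{\sigma_p}$. If $p'<p$, the rules $\sigma_{p'}$ and $\sigma_p$ can separate only at a time $t$ with $S_t/t\in[p',p)$. The least possible such $t$ tends to infinity as $p'\uparrow p$. By (4.1),

$$H_{p'}\to H_p\ \text{ uniformly on }\Omega\quad\text{as }p'\uparrow p.\tag{7.4}$$

**Lemma 2:** *Let $Q(\mu,h,A_0,\dots,A_l)$ be a nonzero polynomial. Every nonempty open interval $J_0\subset(0,1)$ contains a nonempty open interval on which, for some $c>0$ and integer $v$,*

$$|Q(\mu,h,\langle H_\mu\rangle,\langle rH_\mu\rangle,\dots,\langle r^lH_\mu\rangle)|\ge ch^v$$

*for all sufficiently small $h$, uniformly in $\mu$.*

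*Proof:* Let $M_i=\langle(r-\mu)^i\rangle$. Then $M_0=1$, $M_1=0$, and (4.2) gives

$$M_{i+1}=\frac{ih}{1+ih}\,[\mu(1-\mu)M_{i-1}+(1-2\mu)M_i].\tag{7.5}$$

Hence $M_i=O(h^{\lceil i/2\rceil})$. For $g$ analytic on $\Omega$, the expression

$$[g]=\sum_{i\ge0}g^{(i)}(\mu)\,M_i/i!$$

is thus a formal power series in $h$. Each coefficient is a polynomial in $\mu$ and finitely many derivatives of $g$ at $\mu$. By Taylor's theorem, $[g]$ is the asymptotic expansion of $\langle g\rangle$ as $h\to0$, uniformly for $\mu\in(0,1)$ and for $g$ in a family bounded on $\Omega$. Put

$$Q[p]=Q(\mu,h,[H_p],\dots,[r^lH_p])=\sum_{v\ge0}c_v(p,\mu)h^v.$$

Each $c_v(p,\cdot)$ is analytic on $\Omega$.

*Step 1. We have $Q[p]\ne0$ for some rational $p\in J_0$.* The argument adapts the linearization used by Hurwitz (1889) for power series solutions of algebraic differential equations (see also Denef and Lipshitz, 1984).

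Expand all coefficients at $\mu=0$, so that our series lie in $\mathbb C[[\mu,h]]$. The *order* of a series is the least total degree that occurs in it. By (7.5), $M_i$ has order at least $i$. So if $g=O(r^{d+1})$ at $r=0$, then $[g]$ has order at least $d+1$. Since $\langle r^d\rangle=\prod_{0\le u<d}(\mu+uh)/(1+uh)$, it follows that

$$g=\gamma r^d+O(r^{d+1})\quad\text{implies}\quad[g]=\gamma\prod_{0\le u<d}(\mu+uh)+\text{terms of degree}>d.\tag{7.6}$$

Suppose the assertion fails. Among nonzero polynomials with $Q[p]=0$ for all rational $p\in J_0$, choose one of least total degree in the $A_i$. This degree is positive. Put $Q_i=\partial Q/\partial A_i$. By minimality, there is a rational $p\in J_0$ at which the series $Q_i[p]$ are not all zero. Let

$$b=\min_i\,(i+\text{order of }Q_i[p]),$$

and let $q_i(\mu,h)$ be the homogeneous part of $Q_i[p]$ of degree $b-i$. The $q_i$ are not all zero.

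Take a rational $p'=j/k<p$ in $J_0$ and put

$$\delta(r)=H_{p'}(r)-H_p(r)=\psi(r)\sum_ta^t\,\mathrm{Pr}_r(\sigma_p\le t<\sigma_{p'}).$$

This function is not zero, because $j$ successes followed by $k-j$ failures give $\sigma_p\le k<\sigma_{p'}$. Write $\delta=\gamma r^d+O(r^{d+1})$ with $\gamma\ne0$. Every path counted at time $t$ has at least $p't$ successes, and the first contributing $t$ tends to infinity as $p'\uparrow p$. Hence $d\to\infty$.

Taylor's formula for $Q$ gives

$$0=Q[p']-Q[p]=\sum_iQ_i[p]\,[r^i\delta]+\text{terms of degree}\ge2d.$$

When $d>b$, the homogeneous part of degree $b+d$ is, by (7.6),

$$\gamma\prod_{0\le u<d}(\mu+uh)\cdot\sum_iq_i(\mu,h)\prod_{0\le u<i}(\mu+(d+u)h).$$

The last sum is a polynomial in $d$ over $\mathbb C[\mu,h]$. Its leading coefficient is $q_ih^i$, where $i$ is the largest index with $q_i\ne0$. It therefore vanishes for only finitely many $d$, a contradiction.

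*Step 2. We have $c_v(\mu,\mu)\ne0$ for some $v$ and some $\mu\in J_0$.* Suppose not, and let $p=j/k\in J_0$. For $\mu<p$, every fraction in $[\mu,p)$ has denominator at least $1/(k(p-\mu))$. By (4.1), as $\mu\uparrow p$,

$$c_v(p,\mu)=c_v(p,\mu)-c_v(\mu,\mu)=O\big(a^{1/(2k(p-\mu))}\big).$$

The analytic function $c_v(p,\cdot)$ thus vanishes to infinite order at $p$, and so vanishes identically. This holds for every $v$ and every rational $p\in J_0$, contrary to Step 1.

*Step 3.* Take the least $v$ for which $c_v(\mu,\mu)$ is not identically zero on $J_0$. By (7.4) this function is continuous from the left, so it is bounded away from zero on some open subinterval. The lemma follows from the uniformity of the asymptotic expansion. $\blacksquare$

### Completion of the proof

Let $\Delta_L=\{(i,i'):i,i'\ge0,\ i+i'\le L\}$, with $L\ge1$ chosen so that $T\subset\Delta_L$. Regard $P$ as a polynomial in $m$, $n$ and variables $Y_e$, $e\in\Delta_L$. For $e\in\Delta_{L-1}$, define $D_e$ from the $Y$'s as in (3.4), so that

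$$Y_{e+e_2}=\frac{D_e+Y_e-Y_eY_{e+e_1}}{1-Y_e}.$$

Use this to eliminate the rows $i'=L,L-1,\dots,1$ in turn, clearing denominators each time. We obtain a polynomial identity

$$\Pi\cdot P=\sum_\nu Q_\nu(m,n,Y_{(0,0)},\dots,Y_{(L,0)})\prod_{e\in\Delta_{L-1}}D_e^{\nu_e},\tag{7.7}$$

where $\Pi$ is a product of factors $1-Y_e$. We keep only the terms with $Q_\nu\ne0$. There is at least one, since $\Pi P\ne0$. At the entries of the table $|\Pi|\le1$, so it suffices to bound the right side from below.

*The coefficients.* We have

$$R_{\sigma_\mu}(z+ie_1)=\langle r^{i+1}H_\mu\rangle/\langle r^iH_\mu\rangle,$$

with all means taken at $z$. In $Q_\nu$ substitute

$$m=\mu/h-\alpha,\qquad n=(1-\mu)/h-\beta,\qquad Y_{(i,0)}=A_{i+1}/A_i.$$

The result is a nonzero rational function, because the range of the substitution contains an open set. It becomes a polynomial after multiplication by a power of $hA_0\cdots A_L$, and this multiplier is bounded when $A_i=\langle r^iH_\mu\rangle$.

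Apply Lemma 2 for each $\nu$ in succession. We obtain an open interval $J_1\subset J$ and a constant $K$ such that, for all $\nu$, all $\mu\in J_1$ and all large $N$,

$$|Q_\nu(m,n,R_{\sigma_\mu}(z),\dots,R_{\sigma_\mu}(z+Le_1))|\ge2N^{-K}.\tag{7.8}$$

*The exponents.* For $e=(i,i')\in\Delta_{L-1}$ put

$$\ell_e(\mu)=i+1-(i+i'+1)\mu,\qquad\Phi_\nu(x,\mu)=\sum_e\frac{\nu_e}{x+\ell_e(\mu)}.$$

Note that $|\ell_e|\le L$. Fix an irrational $p^*\in J_1$. The numbers $\ell_e(p^*)$ are distinct, so the rational functions $\Phi_\nu(\cdot,p^*)$ are distinct.

Choose $X\ge\sup|U|+L+3$ so that no two of these functions meet on $[X,X+2]$. By compactness there are $\eta>0$ and an open interval $J_2\subset J_1$ about $p^*$ such that

$$|\Phi_\nu(x,\mu)-\Phi_{\nu'}(x,\mu)|\ge\eta\qquad(\nu\ne\nu',\ x\in[X,X+2],\ \mu\in J_2).\tag{7.9}$$

*The states.* Let $\varepsilon>0$ be small. Consider the reduced fractions $j_0/k_0$ in the middle half of $J_2$ with

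$$\tfrac12\varepsilon\sqrt N<k_0\le\varepsilon\sqrt N.$$

The number of reduced fractions with denominator at most $q$ in a fixed interval $I\subset[0,1]$ is asymptotic to $3|I|q^2/\pi^2$. So there are at least $cN$ of our fractions, with $c$ depending on $\varepsilon$.

By (A), each of them has a state $z$ on the diagonal for which

$$x=N(s(z)-j_0/k_0)\in[X,X+2].$$

For large $N$ this state has $\mu\in J_2$. Different fractions give different states, since they differ by at least $1/(\varepsilon^2N)>2/N$. We show that all these states satisfy (5.2).

*The estimate.* The interval $(j_0/k_0,\ j_0/k_0+3X/N]$ contains $\mu$ and covers $z,z+e_1,\dots,z+Le_1$. Its fractions have denominators at least $N/(3Xk_0)$, which is at least $\sqrt N$ if $\varepsilon\le1/(3X)$. By (C) and (3.6),

$$s(z+ie_1)=R_{\sigma_\mu}(z+ie_1)+O(a^{\sqrt N}),\qquad0\le i\le L.$$

The polynomials $Q_\nu$ and their derivatives grow at most polynomially in $N$. After enlarging $K$, we conclude from (7.8) that

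$$N^{-K}\le|Q_\nu(m,n,s(z),\dots,s(z+Le_1))|\le N^K.\tag{7.10}$$

Next, (4.6) gives

$$N(s(z+e+e_1)-j_0/k_0)=x+\ell_e(\mu)+O(1/N).$$

Lemma 1, with $y_1=X+L+3$, therefore applies at each $z+e$ if $\varepsilon\le\varepsilon_0$. It yields

$$\log_a\prod_eD(z+e)^{\nu_e}=\frac N{k_0}\Phi_\nu(x,\mu)+O(\varepsilon\sqrt N+\log N),\tag{7.11}$$

with an implied constant independent of $\varepsilon$.

Here $\sqrt N/\varepsilon\le N/k_0\le2\sqrt N/\varepsilon$. By (7.9), we can fix $\varepsilon$ so small that, for large $N$, the quantities (7.11) for different $\nu$ differ by at least $\sqrt N$. Each of them is at most $C\sqrt N$.

Thus one monomial in (7.7) exceeds every other by a factor of at least $a^{-\sqrt N}$. In view of (7.10), its term dominates the sum, and

$$|P|\ge\tfrac12N^{-K}a^{C\sqrt N}.$$

Enlarging $C$ gives (5.2). $\blacksquare$

*Proof of the Corollary:* The first assertion is immediate. For the second, let $d$ be the sum of the orders of the two recurrences. Off the zero set of a nonzero polynomial in $m,n$, the values $A(m+i,n)$ and $A'(m+i,n)$, $0\le i<d$, are linear forms in $d$ of these values, with coefficients in $\mathbb C(m,n)$. The $(K+1)^d$ products

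$$\prod_{0\le i<d}A(m+i,n)^{\nu_i}A'(m+i,n)^{K-\nu_i},\qquad0\le\nu_i\le K,$$

are then forms of degree $Kd$ in $d$ variables. Such forms span a space of dimension $O(K^{d-1})$, so for large $K$ the products are linearly dependent over $\mathbb C(m,n)$.

Divide the dependence by $\prod_iA'(m+i,n)^K$, clear denominators, and multiply by the exceptional polynomial. The result is a nontrivial polynomial equation among the $s(m+i,n)$, which is impossible. $\blacksquare$

## 8. Proof of Theorem 4

Put

$$u_\tau(\mu)=\mu(1-\mu)H_\tau'(\mu)/H_\tau(\mu),\qquad U_0=\sup_\tau u_\tau.$$

The function $U_0$ is Lipschitz. By (4.4) and (4.5), $N(R_\tau(z)-\mu)=u_\tau(\mu)+O(1/N)$ uniformly in $\tau$, and so

$$s(z)=\mu+U_0(\mu)/N+O(N^{-2}).\tag{8.1}$$

We show that $U_0$ is not differentiable at any rational point of $(0,1)$.

If $p$ is irrational, take states with $N\to\infty$ and $\mu\to p$. Then (C) and (4.1) show that $U_0(p)=u_{\sigma_p}(p)$. Now let $p=j/k$ be a reduced fraction in $(0,1)$, and approach it by irrationals from each side. We find that $U_0(p)$ is attained both by $\sigma=\sigma_p$ and by $\sigma^+=\min\{t\ge1:S_t\le pt\}$.

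The rule $\sigma$ starts afresh whenever $S_t=pt$. Hence $G_\sigma=G_{\sigma^+}+\varphi\,G_\sigma$, where

$$\varphi(r)=\sum_ta^t\,\mathrm{Pr}_r(\sigma^+=t,\ S_t=pt).$$

This is a power series in $r^j(1-r)^{k-j}$ with nonnegative coefficients and a positive linear coefficient. Therefore $\varphi'(p)=0$ and $\varphi''(p)<0$. It follows that

$$u_\sigma(\mu)-u_{\sigma^+}(\mu)=\mu(1-\mu)\varphi'(\mu)/(1-\varphi(\mu))$$

has nonzero derivative at $p$. Two smooth functions thus touch $U_0$ from below at $p$ with different slopes, and $U_0$ is not differentiable there.

We use two standard properties of o-minimal structures (van den Dries, 1998). A definable subset of the line is a finite union of points and intervals. A definable function of one variable is piecewise monotone and $C^1$, with finitely many pieces.

Suppose the theorem false, and put

$$\Lambda(p)=\lim_{t\to\infty}t\,[\Psi(pt,(1-p)t)-p]$$

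wherever the limit exists and is finite. This function is definable. For rational $p\in J$, (8.1) shows that the limit along lattice points is

$$U_0(p)+\alpha-(\alpha+\beta)p.\tag{8.2}$$

By eventual monotonicity, this is also the limit along real $t$. So $\Lambda$ is defined and $C^1$ on some subinterval of $J$. There it agrees with the continuous function (8.2) at the rationals, and hence everywhere. This makes $U_0$ differentiable on an interval, a contradiction. $\blacksquare$

## 9. Discussion

Theorems 2 and 3 have a common source. Near most states a single stopping rule is almost optimal, so the table closely resembles a table of posterior means. The optimal rules of neighbouring states separate only when the observed frequency enters a window of width about $1/N$. At most states this cannot happen before a time of order $\sqrt N$. The resulting losses are very small, but on a positive proportion of states their orders of magnitude are independent enough that no polynomial can make them cancel.

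Some assumption on the prior is necessary in Theorem 3. If $F$ is concentrated on two points $r_1<r_2$ of $(0,1)$, then $R_\tau(z)$ is an increasing function of $G_\tau(r_2)/G_\tau(r_1)$. The same rules are then optimal at every state, and (3.5) gives the exact recurrence $D=0$. We used analyticity of $\psi$ in Lemma 2, and we do not know whether smoothness would suffice.

The constant $C$ in (5.2) must depend on $P$, as powers of the quartic in (5.1) show. It is the order $\sqrt N$ of the exponent that is sharp. Our estimates are for fixed $a$, and we claim no uniformity as $a\to1$.
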